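# A Gronwall Estimate for Flows of Convex and Saddle Functions

Claude

*Autonomous unpublished manuscript*

Let a Hamiltonian on $\mathbb R^{2n}$ be a finite sum of finite convex, concave and saddle functions. We prove that, along trajectories which stay in a fixed ball, errors grow at most exponentially in a mean sense: as a function of the initial point, the logarithm of their worst amplification up to time $T$ has $L^p$ norm $O(1+T)$, for some $p>1$. The estimate holds, on a ball or a torus, for time-dependent sums of divergence-free linear images of monotone mappings, with $T$ replaced by the time integral of the oscillations of these mappings on unit balls. It yields a long-time error bound for self-dual smoothing. It also shows that Bressan's mixing inequality, which fails for the total variation, holds for this larger cost.

*Keywords:* Convex functions, saddle functions, monotone mappings, Hamiltonian inclusions, self-dual smoothing, mixing

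*Mathematics Subject Classification:* 34A60, 47H05, 26B25, 49J52, 37A25

## 1. Introduction

The self-dual smoothing of Goebel [12] replaces a convex or saddle function by one whose gradient has Lipschitz constant $1/\lambda$. For the smoothed Hamiltonian system, Gronwall's lemma bounds the growth of errors by $e^{T/\lambda}$. This bound is used in [12, Section 4.2], and it gives nothing as $\lambda\searrow0$. The example closing that paper shows that trajectories of the limiting system can branch. For a Hamiltonian concave in the state and convex in the costate, the monotonicity inequality of Rockafellar [15] is a partial substitute. It is not available for jointly convex Hamiltonians, or for sums of functions of different types.

One may turn instead to the theory of DiPerna and Lions [11] and Ambrosio [3], which selects a flow for a divergence-free field of bounded variation. Crippa and De Lellis [10] obtained exponential bounds for most pairs of trajectories when the derivative of the field is in $L^p$, $p>1$. Bressan [7] conjectured that, even for $p=1$, mixing to a small scale $r$ requires a time-integrated total variation of order $\log(1/r)$. The inequality was proved with a Hardy space norm in [13], and for planar fields that are shears at each instant by Cooperman [9]. For general fields of bounded variation, a bound involving a tower of exponentials is given in [14], and Bou-Rabee and Cooperman [6] have recently disproved the conjecture. The $L^p$ and Hardy norms are infinite for a field with a jump, so they exclude every Hamiltonian with a crease. Moreover, Sobolev regularity need not control all trajectories: uniqueness can fail on a set of positive measure [8].

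In this note we show that convexity restores the exponential bound. Let $\Lambda(z)$ be the largest factor by which errors in the initial point $z$, and in the evaluation of the field, can be amplified on $[0,T]$. For any finite sum of finite convex, concave and saddle functions,

$$\int\log\Lambda(z)\,dz\le C(1+T),$$

where the integral is over the initial points of trajectories that stay in a fixed ball, and $C$ does not depend on $T$. Section 2 proves this for a class of fields built from monotone mappings, with no regularity in time. Section 3 treats saddle functions and their smoothing. Section 4 derives a mixing inequality, which extends that of [9] to this class and to every dimension, and an estimate for Pontryagin extremals.

## 2. The case of monotone mappings

### 2.1. Preliminaries

We work in $\mathbb R^d$, $d\ge2$, with open balls $B(x,r)$ and closed balls $\bar B(x,r)$. Bars $|\cdot|$ denote the Euclidean norm, the Frobenius norm, or the total variation of a measure, and $\|\cdot\|$ is the operator norm. Unless stated otherwise, positive constants $c,C$ depend only on $d$.

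Let $\sigma_2(\Gamma)$ be the sum of the principal $2\times2$ minors of a matrix $\Gamma$. If $E$ and $W$ are its symmetric and skew parts, then

$$2\sigma_2(\Gamma)=(\operatorname{tr}\Gamma)^2-\operatorname{tr}(\Gamma^2)=2\sigma_2(E)+|W|^2. \tag{1}$$

A maximal monotone mapping $M$ with domain $\mathbb R^d$ is locally bounded, single-valued almost everywhere, and locally of bounded variation. The symmetric part of the measure $DM$ is positive semidefinite. See [2], where the minors of $DM$ are also studied. We need two elementary estimates.

**Lemma 2.1.** *For such $M$, any $x$, and any $r>0$:*

(a) $\operatorname{diam}M(B(x,r))\le Cr^{1-d}|DM|(B(x,2r))$;

(b) *the skew part $W$ of $DM$ is a locally square integrable function, and*
$$|DM|(B(x,1))+\|W\|_{L^2(B(x,1))}\le C\operatorname{diam}M(B(x,2)).$$

**Proof.** (a) Let $\bar v$ be the mean of $M$ on $B(x,2r)$. Take $y\in B(x,r)$ and $v\in M(y)$ with $v\ne\bar v$, and put $e=(v-\bar v)/|v-\bar v|$. For almost every $u\in B(y+re/2,r/4)$,
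$$(M(u)-\bar v)\cdot(u-y)\ge(v-\bar v)\cdot(u-y)\ge r|v-\bar v|/4,$$
so $|M(u)-\bar v|\ge|v-\bar v|/3$. Integrate in $u$ and use the Poincaré inequality on $B(x,2r)$.

(b) By mollification and weak compactness, we may assume that $M$ is smooth. Subtracting a constant, assume that $|M|\le w:=\operatorname{diam}M(B(x,2))$ on $B(x,2)$. Let $\phi\ge0$ be a cutoff supported in $B(x,3/2)$ and equal to $1$ on $B(x,1)$. The symmetric part $E$ of $DM$ satisfies
$$\int\phi|E|\le\int\phi\operatorname{div}M\le Cw.$$
By (1), $|W|^2\le2\sigma_2(DM)=\operatorname{div}\big(M\operatorname{div}M-(DM)M\big)$. Multiplying by $\phi^2$ and integrating by parts gives $\|\phi W\|_2^2\le Cw^2+Cw\|\phi W\|_2$. Both bounds follow. □

By a *system* on $[0,T]$ we mean a differential inclusion

$$\dot y(t)\in\sum_{i=1}^mA_i(t)M_i(t,y(t)) \tag{2}$$

with the following properties.

- **(A1)** Each $A_i$ is a Borel matrix function with $\|A_i(t)\|\le1$. Each $M_i$ has a Borel graph, and $M_i(t,\cdot)$ is maximal monotone with domain $\mathbb R^d$.
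- **(A2)** Each field $A_i(t)M_i(t,\cdot)$ has zero distributional divergence.
- **(A3)** The functions $\operatorname{dist}(0,M_i(t,0))$ and
$$\kappa(t)=\sum_i\sup_x\operatorname{diam}M_i(t,B(x,1))$$
are integrable on $[0,T]$.

The *cost* of the system is $K=\int_0^T\kappa(t)\,dt$. The system is *periodic* if the measures $DM_i(t,\cdot)$ and the field $\sum_iA_i(t)M_i(t,\cdot)$ are $\mathbb Z^d$-periodic.

For $\delta>0$, a *$\delta$-solution* is an absolutely continuous arc such that, for almost every $t$,

$$\dot y(t)\in\sum_iA_i(t)\operatorname{co}M_i\big(t,\bar B(y(t),\delta)\big). \tag{3}$$

For a periodic system, integer translations change each $M_i(t,\cdot)$ by a constant, and these constants cancel in (3). Integer translates of $\delta$-solutions are then $\delta$-solutions.

By (A3), the right side of (2) has linear growth with an integrable coefficient. Mollifying it in space at scale $\delta$ gives a global flow $X^\delta$. This flow preserves Lebesgue measure, by (A2), and its trajectories are $\delta$-solutions. By the usual compactness and closure argument [4], for every $z$ and every sequence $\delta\to0$, a subsequence of $X^\delta(\cdot,z)$ converges uniformly to a solution of (2). In particular, solutions exist from every initial time and point.

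### 2.2. Amplification of errors

**Definition 2.2.** For $I=[a,b]\subset[0,T]$ and $z\in\mathbb R^d$, let $\Lambda_I(z)$ be the supremum of
$$\delta^{-1}\max_{t\in I}|y(t)-y'(t)|$$
over all $\delta>0$ and all $\delta$-solutions $y,y'$ on $I$ with $y(a),y'(a)\in\bar B(z,\delta)$. We write $\Lambda=\Lambda_{[0,T]}$.

Clearly $\Lambda_I\ge2$, and $\Lambda_I(z)<\infty$ implies uniqueness of the solution from $z$. The function $\Lambda_I$ is lower semicontinuous, because arcs admissible for $(z,\delta)$ are admissible for $(z',\delta+|z'-z|)$.

Let $\Omega_R$ be the set of points from which some solution stays in $B(0,R)$ on $[0,T]$, and put
$$\alpha=\frac1{12d+42}.$$

**Theorem 2.3.** *Assume* (A1)–(A3), *and let $1\le p<1+\alpha$. Then $\Lambda(z)<\infty$ for almost every $z$, and the unique solutions $X(t,z)$ from these points define maps $X(t,\cdot)$ that preserve Lebesgue measure. For every $R\ge1$,*

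$$\|\log\Lambda\|_{L^p(\Omega_R)}\le C_{d,p}\,R^{d/p}\,(1+K). \tag{4}$$

*If the system is periodic, then $X(t,\cdot)$ preserves the measure of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and*

$$\|\log\Lambda\|_{L^p(\mathbb T^d)}\le C_{d,p}\,(1+K). \tag{5}$$

The linear dependence on $K$ in (5) is optimal; see Section 4.1. We do not claim that the range of $p$ is optimal.

The shear $\dot y_1\in\operatorname{sgn}y_2$, $\dot y_2=0$ illustrates the difficulty. On an interval $I$ of length $\varepsilon$, the factor $\Lambda_I(z)$ is comparable to $1+\varepsilon/|z_2|$, which is not integrable. Within a unit ball, it exceeds a given large constant on a set of measure proportional to $\varepsilon$. Exceptional sets of that size cannot be summed over all dyadic intervals. The key fact is that allowing a small power of $1/\varepsilon$ always gains a power in the measure.

**Proposition 2.4.** *There is $\varepsilon_0\in(0,1)$, depending only on $d$, with the following property. If* (A1)–(A3) *hold, $0<\varepsilon\le\varepsilon_0$, and $\int_I\kappa\le\varepsilon$, then in any ball of radius one the set $\{\Lambda_I>3\varepsilon^{-\alpha}\}$ has measure at most $C\varepsilon^{1+\alpha}$.*

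We first deduce the theorem, and prove the proposition in Section 2.3.

**Proof of Theorem 2.3.** Divide $[0,T]$ into $N\le1+K/\varepsilon_0$ intervals, on each of which $\int\kappa\le\varepsilon_0$. These form generation $0$. Generation $n+1$ is obtained by splitting each interval of generation $n$ into two with equal integrals of $\kappa$. Put $\varepsilon_n=2^{-n}\varepsilon_0$.

Call an interval $I$ of generation $n$ *bad* for a continuous arc $y$ if $y(\min I)$ belongs to the open set
$$\{z\in B(0,R):\Lambda_I(z)>3\varepsilon_n^{-\alpha}\}.$$
Let $G_R(y)$ be the sum of $n+1$ over all bad intervals of all generations $n$. It is lower semicontinuous under uniform convergence. Since $X^\delta$ preserves measure, Proposition 2.4 and Minkowski's inequality give
$$\|G_R(X^\delta(\cdot,z))\|_{L^p(dz)}\le\sum_{n\ge0}(n+1)N2^n\big(CR^d\varepsilon_n^{1+\alpha}\big)^{1/p}\le C_{d,p}NR^{d/p}.$$
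By Fatou's lemma, $g_R(z)=\liminf_{j\to\infty}G_R(X^{1/j}(\cdot,z))$ satisfies the same bound.

Suppose that $g_R(z)<\infty$ and that all solutions from $z$ stay in $B(0,R)$. Passing to a subsequence gives a solution $\gamma$ from $z$ with $G_R(\gamma)\le g_R(z)$. Starting from generation $0$, keep splitting the intervals that are bad for $\gamma$. There are finitely many of these, so the process ends with a partition into intervals that are not bad. Each of its members has generation $0$ or is one of the two halves of a bad interval. Hence the product $\ell$ of the numbers $3\varepsilon_n^{-\alpha}$ over the partition satisfies $\log\ell\le C(N+G_R(\gamma))$.

A $\delta$-solution is also a $\delta'$-solution for every $\delta'\ge\delta$. We can therefore apply Definition 2.2 on successive intervals of the partition. It follows that every $\delta$-solution starting in $\bar B(z,\delta)$ stays within $\ell\delta$ of $\gamma$. Thus

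$$\log\Lambda(z)\le C(N+g_R(z)). \tag{6}$$

By linear growth, the solutions from any given $z$ stay in a common ball of integer radius. So $\Lambda$ is finite almost everywhere. By the resulting uniqueness, (6) applies to almost every $z\in\Omega_R$, which proves (4).

Also, $|X^\delta(t,z)-X(t,z)|\le\Lambda(z)\delta$. For a continuous $\phi$ with compact support, the functions $\phi(X^\delta(t,\cdot))$, $\delta\le1$, have uniformly bounded supports. Dominated convergence shows that $X(t,\cdot)$ preserves measure.

In the periodic case, each $\Lambda_I$ is periodic and $X^\delta$ preserves the measure of $\mathbb T^d$. The same proof applies with the restriction to $B(0,R)$ omitted. □

### 2.3. Intervals of small cost

The proof of Proposition 2.4 has three parts. We cover the points of large amplification by tubes around trajectories. We show that in most tubes the mappings vary essentially in one direction, which is the same at all times. We then stretch that direction.

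Coverings by tubes that follow a flow appear in Yang [18]. The stretching comes from the anisotropic mollification of Bouchut [5] and Ambrosio [3]. The middle step is where monotonicity is decisive. It is a quantitative, time-integrated substitute for Alberti's rank-one theorem [1].

Fix $I=[a,b]$. Put $\mu_t=\sum_i|DM_i(t,\cdot)|$ and, for a solution $\gamma$ on $I$,
$$\Theta_\gamma(r)=r^{-d}\int_I\mu_t(B(\gamma(t),r))\,dt.$$
By Lemma 2.1(a), there is $C_1=C_1(d)$ such that

$$\int_I\sum_i\operatorname{diam}M_i\big(t,B(\gamma(t),4r)\big)\,dt\le C_1r\,\Theta_\gamma(8r). \tag{7}$$

Let $c_0=1/(4C_1)$. Suppose that $\Theta_\gamma(8r)\le\theta\le c_0$, and let $y$ be an $r$-solution with $|y(a)-\gamma(a)|\le r$. Then

$$\big|y(t)-\gamma(t)-\big(y(a)-\gamma(a)\big)\big|\le C_1\theta r\le r/4\qquad(t\in I). \tag{8}$$

Indeed, as long as $|y-\gamma|<2r$, the integrand in (7) bounds $|\dot y-\dot\gamma|$, and so the distance $2r$ is never reached.

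**Lemma 2.5.** *Let $0<\theta\le c_0$. For each $z$ in a bounded set $Z$, let $\gamma_z$ be a solution on $I$ from $z$, and suppose that $\Theta_{\gamma_z}(r)\le\theta$ for all $r\ge\bar r$. Then there are at most countably many points $z_j\in Z$ and radii $r_j\in(0,\bar r]$ such that, with $\gamma_j=\gamma_{z_j}$:*

(a) *the balls $\bar B(z_j,10r_j)$ cover $Z\cap\{\Lambda_I>3\}$;*

(b) *$\Theta_{\gamma_j}(r_j)=\theta$, and $\Theta_{\gamma_j}(r)\le\theta$ for $r\ge r_j$;*

(c) *for each $t\in I$, the balls $B(\gamma_j(t),r_j)$ are disjoint.*

*In particular,*

$$\theta\sum_jr_j^d=\int_I\mu_t\Big(\bigcup_jB(\gamma_j(t),r_j)\Big)dt. \tag{9}$$

**Proof.** Let $r_z=\sup\{r:\Theta_{\gamma_z}(r)>\theta\}$, with $\sup\emptyset=0$. If $r_z=0$, then (8) holds for every $r$, so $\Lambda_I(z)\le3$. If $r_z>0$, then $\Theta_{\gamma_z}(r_z)=\theta$, because $r^d\Theta_{\gamma_z}(r)$ is nondecreasing.

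Apply Vitali's covering lemma to the balls $\bar B(z,2r_z)$ with $r_z>0$. It gives a disjoint subfamily satisfying (a) and (b). For $j\ne l$, we have $s:=|z_j-z_l|>2(r_j+r_l)$. Then (8) with $r=s$ gives $|\gamma_j(t)-\gamma_l(t)|\ge3s/4>r_j+r_l$, which is (c). □

The next lemma limits the volume on which a monotone mapping can vary strongly in two directions. What matters is that the bound is quadratic in $w$.

**Lemma 2.6.** *Let $0<\tau\le1$ and $h>0$. Let the balls $B_j=B(z_j,\rho_j)$ lie in a ball of radius $16$, and let the balls $B(z_j,26\rho_j/\tau)$ be disjoint. Let $V:\bigcup_jB_j\to\mathbb R^d$ be Borel and monotone, with range of diameter at most $w$. Let $\Gamma_j$ be the mean of $V(x)(x-z_j)^T$ over $B_j$. If*
$$\operatorname{diam}V(B_j)\le h\rho_j,\qquad\sigma_2(\Gamma_j)\ge\tau h^2\rho_j^4\qquad\text{for all }j,$$
*then $\sum_j\rho_j^d\le C\tau^{-3}h^{-2}w^2$.*

**Proof.** Choose $x_0,x_1,x_2$ independently and uniformly in $B_j$, and let
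$$D=\det\big[(V(x_u)-V(x_0))\cdot(x_v-x_0)\big]_{u,v=1,2}.$$
By the Cauchy–Binet formula, $D$ is a sum, over pairs of coordinates $i<i'$, of products of two $3\times3$ determinants. Their rows are $(1,V_i,V_{i'})$ and $(1,(x-z_j)_i,(x-z_j)_{i'})$, evaluated at the three points. Expanding the determinants and using independence (Andréief's identity) gives $\mathbb E D=6\sigma_2(\Gamma_j)$.

Since $|D|\le4h^2\rho_j^4$, the event $D\ge2\tau h^2\rho_j^4$ has probability at least $\tau$. Take a compact subset of this event with probability at least $\tau/2$. Let $\mathcal S_j$ be the compact set of affine planes spanned by its triples.

Let $dS$ be the motion-invariant measure on affine two-dimensional planes, a point mass if $d=2$. The Blaschke–Petkantschin formula [17, Theorem 7.2.7] reads
$$dx_0\,dx_1\,dx_2=c\,\operatorname{area}(x_0,x_1,x_2)^{d-2}\,d_Sx_0\,d_Sx_1\,d_Sx_2\,dS,$$
where $d_S$ is area measure on $S$. So the law of the random plane has density at most $C\rho_j^{2-d}$. Consequently,

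$$\int_{\mathcal S_j}dS\ge c\tau\rho_j^{d-2}. \tag{10}$$

Fix a plane $S$, and let $\pi$ be the orthogonal projection onto the parallel subspace. For each $j$ with $S\in\mathcal S_j$, choose one of the triples above that spans $S$. Let $\Delta_j$ be the triangle whose vertices are its images under $\pi V$. The number $D$ is four times the product of the areas of the two triangles. So $\Delta_j$ has area at least $\tau h^2\rho_j^2/4$. Its perimeter is at most $3h\rho_j$, and hence its inradius is at least $\tau h\rho_j/6$. Let $O_j$ be the disc of radius $\tau h\rho_j/12$ about its incenter.

These discs are disjoint. Suppose that $v\in O_j\cap O_l$ with $j\ne l$, and put $\rho=\rho_j+\rho_l$. Write the vector from the first point of triple $j$ to the first point of triple $l$ as $se$, with $|e|=1$. Then $s\ge25\rho/\tau$. There are points $x$ of triple $j$ and $x'$ of triple $l$ such that
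$$(\pi V(x)-v)\cdot e\ge\frac{\tau h\rho_j}{12},\qquad(\pi V(x')-v)\cdot e\le-\frac{\tau h\rho_l}{12}.$$
Also $|x'-x-se|\le2\rho$, and $|\pi V(x')-\pi V(x)|\le h\rho$ because the triangles meet. As $x'-x$ is parallel to $S$, monotonicity gives
$$0\le(\pi V(x')-\pi V(x))\cdot(x'-x)\le-\frac{\tau h\rho s}{12}+2h\rho^2<0,$$
a contradiction.

All the discs lie in a planar set of diameter at most $w$. Therefore
$$\sum_{j:\,S\in\mathcal S_j}(\tau h\rho_j/12)^2\le w^2.$$
Integrate over the planes meeting the ball of radius $16$, and use (10). □

**Proof of Proposition 2.4.** Put
$$k=\varepsilon^{-\alpha},\qquad\beta=k^{-3},\qquad\eta=\varepsilon^{1/2}=\beta^{2d+7}.$$
We take $\varepsilon_0$ small enough for the finitely many requirements below.

*Step 1: covering.* Let $Z$ be the given ball, and let $\gamma_*$ be a solution on $I$ from its center. By Lemma 2.1(b), every solution $\gamma$ satisfies $\Theta_\gamma(r)\le C\varepsilon\le\eta\le c_0$ for $r\ge1$. By (8), all solutions from $Z$ stay within $5/4$ of $\gamma_*$.

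Apply Lemma 2.5 with $\theta=\eta$ and $\bar r=1$, obtaining $z_j,r_j,\gamma_j$. By (9),

$$\eta\sum_jr_j^d\le C\varepsilon. \tag{11}$$

Write $DM_i(t,\cdot)=E_{i,t}+W_{i,t}$ for the symmetric and skew parts, and let $T_j(t)=B(\gamma_j(t),14r_j)$. Define
$$\bar E_j=\int_I\sum_iE_{i,t}(T_j(t))\,dt,\qquad w_j=\int_I\sum_i\int_{T_j(t)}|W_{i,t}|\,dx\,dt.$$
Let $\xi_j$ be a unit eigenvector for the largest eigenvalue of $\bar E_j$, and put $q_j=\operatorname{tr}\bar E_j-\xi_j\cdot\bar E_j\xi_j$. By Lemma 2.5(b),

$$0\le q_j\le\operatorname{tr}\bar E_j\le C\eta r_j^d. \tag{12}$$

*Step 2: the skew parts are small.* Let $f_t$ equal $\sum_i|W_{i,t}|$ on $B(\gamma_*(t),17)$, and zero elsewhere. By Lemma 2.1(b), $\|f_t\|_2\le C\kappa(t)$. The integral of $f_t$ over $T_j(t)$ is at most $C$ times the integral of its Hardy–Littlewood maximal function over $B(\gamma_j(t),r_j)$. These last balls are disjoint, and by (11) their total volume is at most $C\varepsilon^{1/2}$. The Cauchy–Schwarz inequality and the $L^2$ maximal inequality give

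$$\sum_jw_j\le C\varepsilon^{5/4}\le C\beta\varepsilon. \tag{13}$$

*Step 3: most tubes have a single direction.* Call $j$ *thick* if $q_j>\beta\eta r_j^d$. The second largest eigenvalue of $\bar E_j$ is then at least $\beta\eta r_j^d/d$.

Let $M_t^\circ(x)$ be the sum of the elements of least norm in the sets $M_i(t,x)$. Define the monotone mappings
$$U_j(x)=\int_IM_t^\circ\big(\gamma_j(t)+x-z_j\big)\,dt,\qquad V_j(x)=U_j(x)+2C_1^2\varepsilon x.$$
Put $\rho_j=15r_j$ and $B_j=B(z_j,\rho_j)$. By (7), $\operatorname{diam}V_j(B_j)\le h\rho_j$ with $h=C\eta$.

Let $\Gamma_j$ be the mean of $V_j(x)(x-z_j)^T$ over $B_j$. Integration by parts gives
$$\Gamma_j=\frac1{\operatorname{vol}B_j}\int_{B_j}\frac{\rho_j^2-|x-z_j|^2}{2}\,dDV_j(x).$$
Thus the symmetric part of $\Gamma_j$ is at least $cr_j^{2-d}\bar E_j$. By (1), thick indices satisfy $\sigma_2(\Gamma_j)\ge\tau h^2\rho_j^4$, where $\tau=c\beta^2\le1$.

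By Vitali's lemma, there is a set $\mathcal J$ of thick indices for which the balls $B(z_j,26\rho_j/\tau)$ are disjoint, while their fivefold enlargements cover all the balls $B(z_l,r_l)$ with $l$ thick. The latter balls are disjoint, so

$$\sum_{j\text{ thick}}r_j^d\le C\tau^{-d}\sum_{j\in\mathcal J}\rho_j^d. \tag{14}$$

We claim that the mapping $V$, equal to $V_j$ on $B_j$ for $j\in\mathcal J$, is monotone. Take distinct $j,l\in\mathcal J$ and points $x\in B_j$, $x'\in B_l$. With $s=|z_l-z_j|$, we have $\rho_j+\rho_l\le s/26$. Put
$$y(t)=\gamma_j(t)+x-z_j,\qquad y'(t)=\gamma_l(t)+x'-z_l.$$
By (8), $|y'(t)-y(t)-(x'-x)|\le C_1\eta s$, and both points lie in $B(\gamma_j(t),4s)$. By (7),
$$\int_I|M_t^\circ(y'(t))-M_t^\circ(y(t))|\,dt\le C_1\eta s.$$
Integrating the inequality $(M_t^\circ(y')-M_t^\circ(y))\cdot(y'-y)\ge0$, we obtain
$$(U_l(x')-U_j(x))\cdot(x'-x)\ge-C_1^2\eta^2s^2\ge-2C_1^2\varepsilon|x'-x|^2.$$
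This proves the claim.

All the points $y(t),y'(t)$ used to define $V$ lie in $B(\gamma_*(t),17)$, where $M_t^\circ$ has oscillation at most $C\kappa(t)$. So the range of $V$ has diameter at most $C\varepsilon$. Lemma 2.6 and (14) now give
$$\sum_{j\text{ thick}}r_j^d\le C\tau^{-d-3}\eta^{-2}\varepsilon^2\le C\beta^{-2d-6}\varepsilon.$$
Together with (11) and (12), this yields

$$\sum_jq_j\le C\beta\varepsilon+C\eta\beta^{-2d-6}\varepsilon\le C\beta\varepsilon. \tag{15}$$

*Step 4: stretching.* Fix any $j$. Let $\xi=\xi_j$, and let $P$ be the symmetric matrix that multiplies $\xi$ by $k$ and fixes $\xi^\perp$. Put
$$a_i(t)=|\xi\cdot A_i(t)\xi|,\qquad b_i(t)=k^2a_i(t)+3k.$$
Then $\|PA_iP\|\le b_i\le4k^2$. The data
$$\tilde A_i=b_i^{-1}PA_iP,\qquad\tilde M_i(t,x)=b_i(t)P^{-1}M_i(t,P^{-1}x)$$
define a new system, whose solutions are the images under $P$ of those of (2). Moreover, $P$ takes $\delta$-solutions to $k\delta$-solutions. Since $\|P^{-1}\|\le1$,

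$$\Lambda_I(z)\le k\tilde\Lambda_I(Pz). \tag{16}$$

As $\det P=k$, every Borel set $S$ satisfies $\tilde\mu_t(PS)=k\nu_t(S)$, where
$$\nu_t=\sum_ib_i(t)\,|P^{-1}DM_i(t,\cdot)P^{-1}|\le4k^2\mu_t.$$

By (8), each solution $\gamma$ from $\bar B(z_j,10r_j)$ stays within $13r_j$ of $\gamma_j$. Hence, for $r\ge r_j$,
$$B(P\gamma(t),r)\subset PB(\gamma_j(t),14r),\qquad\tilde\Theta_{P\gamma}(r)\le4\cdot14^dk^3\eta\le c_0.$$
Apply Lemma 2.5 to the new system and the set $P\bar B(z_j,10r_j)$, with $\theta=c_0$ and $\bar r=r_j$. The resulting tubes lie in $PT_j(t)$. Using (9) and (16), and dividing volumes by $\det P$, we get

$$\operatorname{vol}\big(\bar B(z_j,10r_j)\cap\{\Lambda_I>3k\}\big)\le C\int_I\nu_t(T_j(t))\,dt. \tag{17}$$

It remains to estimate $\nu_t$. Fix $i$ and $t$, and let $E,W$ be the densities of $E_{i,t},W_{i,t}$ with respect to $|DM_i(t,\cdot)|$. Put $u=\xi\cdot E\xi$ and $q=\operatorname{tr}E-u$. By (A2), $\operatorname{tr}(A_i(E+W))=0$. Since $E\ge0$, the component of $E\xi$ in $\xi^\perp$ has norm at most $\sqrt{uq}$. Therefore
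$$a_iu\le2\sqrt{uq}+q+\sqrt d\,|W|\le u/k+(k+1)q+\sqrt d\,|W|.$$
Also $|P^{-1}EP^{-1}|\le\operatorname{tr}(P^{-1}EP^{-1})=u/k^2+q$. It follows that
$$b_i|P^{-1}(E+W)P^{-1}|\le4u/k+Ck^2(q+|W|).$$
So the right side of (17) is at most $Ck^{-1}\operatorname{tr}\bar E_j+Ck^2(q_j+w_j)$.

Sum over $j$, and use Lemma 2.5(a), (11)–(13) and (15). The measure of $Z\cap\{\Lambda_I>3k\}$ is at most
$$C\varepsilon/k+Ck^2\beta\varepsilon\le C\varepsilon^{1+\alpha}.\qquad\square$$

## 3. The case of saddle functions

### 3.1. Preliminaries

Let $d=2n$, and let $J$ be the standard symplectic matrix. We call $h:\mathbb R^d\to\mathbb R$ a *saddle function* if it is convex along some subspace $Y$ and concave along $Y^\perp$. The choices $Y=\mathbb R^d$ and $Y=\{0\}$ give convex and concave functions.

Let $\partial h$ be the product of the subdifferential along $Y$ and the superdifferential along $Y^\perp$. Let $\Sigma$ be the identity on $Y$ and minus the identity on $Y^\perp$. Then $M=\Sigma\partial h$ is maximal monotone [16], with domain $\mathbb R^d$. With $A=J\Sigma$, the field $AM$ equals $J\nabla h$ almost everywhere, so it has zero divergence. Thus, for a sum $H=h_1+\dots+h_m$ of saddle functions, each with its own subspace, the Hamiltonian inclusion

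$$\dot y\in J\sum_i\partial h_i(y) \tag{18}$$

satisfies (A1) and (A2).

Condition (A3) can be arranged without changing the functions on a given ball. Enclose the ball in a product of closed balls $B^+\subset Y$ and $B^-\subset Y^\perp$, on which $h$ has a Lipschitz constant $L$. Replace $h$ by

$$(z^+,z^-)\mapsto\min_{u\in B^+}\max_{v\in B^-}\big\{h(u,v)+L|z^+-u|-L|z^--v|\big\}. \tag{19}$$

By the minimax theorem this is again a saddle function. It is globally Lipschitz and agrees with $h$ on $B^+\times B^-$.

### 3.2. Smoothing of Hamiltonian inclusions

For $\lambda\in(0,1)$, the self-dual smoothing of [12] is
$$S_\lambda h(z)=(1-\lambda^2)\min_{u\in Y}\max_{v\in Y^\perp}\Big\{h(u,v)+\frac{|z^+-u|^2-|z^--v|^2}{2\lambda}\Big\}+\frac\lambda2\,z\cdot\Sigma z.$$
We have $\Sigma\nabla S_\lambda h(y)=(1-\lambda^2)M^\lambda(y)+\lambda y$, where $M^\lambda$ is the Yosida approximation of $M$. Equivalently, as in [12, (4)],

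$$y=u+\lambda v,\quad v\in M(u)\quad\Longrightarrow\quad\Sigma\nabla S_\lambda h(y)=v+\lambda u. \tag{20}$$

Every $y$ has such a representation, and $|v|\le\operatorname{dist}(0,M(y))$. Let $X_\lambda$ be the Hamiltonian flow of $\sum_iS_\lambda h_i$.

**Theorem 3.1.** *Let $h_1,\dots,h_m$ be finite saddle functions, $R\ge1$, and $1\le p<1+\alpha$. There is a constant $C$, depending only on these data, such that the following holds for every $T>0$.*

*Let $\Omega_R$ be the set of points from which some solution of* (18) *stays in $B(0,R)$ on $[0,T]$. There is a function $g\ge0$ with*
$$\|g\|_{L^p(\Omega_R)}\le C(1+T)$$
*such that, for almost every $z\in\Omega_R$, the solution $X(\cdot,z)$ is unique and*
$$\min\Big\{1,\ \max_{t\le T}|X_\lambda(t,z')-X(t,z)|\Big\}\le e^{g(z)}\big(\lambda+|z'-z|\big)$$
*for all $z'\in\mathbb R^d$ and $\lambda\in(0,1)$. The same bound holds for any $\delta$-solution from $z'$ in place of $X_\lambda(\cdot,z')$, with $\delta$ in place of $\lambda$.*

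**Proof.** Modify the functions outside $B(0,R+2)$ by (19). The modified system has cost at most $CT$. Let $\Lambda$ be its amplification factor. Let $L\ge1$ bound all the $M_i$ on $B(0,R+1)$, and put
$$L_T=L+m(R+2)T,\qquad g=\log(2L_T\Lambda).$$
Theorem 2.3 gives the bound on $g$.

Fix $z\in\Omega_R$ with $\Lambda(z)<\infty$. The solution $X(\cdot,z)$ that stays in $B(0,R)$ is the unique solution of the modified system. Any solution of (18) from $z$ solves the modified system while it is in $B(0,R+2)$, so it coincides with $X(\cdot,z)$.

The asserted inequality is trivial unless $\lambda\le1/L$ and $|z'-z|<1$. In that case follow $y=X_\lambda(\cdot,z')$ until its distance from $X(\cdot,z)$ first equals $1$, or until time $T$. On this interval, (20) gives
$$\dot y=\sum_iA_iv_i+e,\qquad v_i\in M_i(u_i),\quad|u_i-y|\le\lambda L,\quad|e|\le m(R+2)\lambda,$$
with $u_i\in B(0,R+2)$. Hence $y(t)-\int_0^te$ is a $\delta'$-solution of the modified system, where $\delta'=|z'-z|+\lambda L_T$. Continue it to $[0,T]$ by a solution. Definition 2.2 gives $|y-X|\le(\Lambda(z)+1)\delta'$ on the original interval, which proves the inequality.

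For a $\delta$-solution we may assume $\delta<1$, and the same argument applies with $e=0$. □

By Chebyshev's inequality, outside a subset of $\Omega_R$ of measure at most $s$, the smoothing error is at most $\lambda e^{C(1+T)/s}$ whenever this number is less than one. The smoothed system therefore follows most of these trajectories for times of order $\log(1/\lambda)$. If $m=1$ and $H$ is convex with bounded sublevel sets, then $H$ is conserved. In that case, for large $R$, the set $\Omega_R$ contains a prescribed sublevel set for all $T$.

An exceptional set cannot be avoided. For $H(x,\psi)=-|x|-x^2/2+\psi^2/2$, the final example of [12], solutions from the origin branch.

## 4. Applications

### 4.1. The cost of mixing

Let $Q=\{x\in\mathbb T^d:0<x_1<1/2\}$. In Bressan's sense, a flow mixes $Q$ to scale $r$ if the images of $Q$ and of its complement each fill a fixed positive fraction of every ball of radius $r$. We need less than this.

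**Corollary 4.1.** *Let* (2) *be a periodic system satisfying* (A1)–(A3), *with cost $K$. Suppose that every ball of radius $r$ in $\mathbb T^d$ contains the endpoint $y(T)$ of a solution with $y(0)\notin Q$. Then*
$$\log(1/r)\le C(1+K).$$
*In particular, $K\ge c\log(1/r)$ once $r$ is below a constant depending only on $d$.*

**Proof.** Reversing time gives a periodic system with the same cost. Let $\Lambda^-$ be its amplification factor.

For almost every $z$ with $1/8\le z_1\le3/8$, there is a solution $y$ in $\mathbb R^d$ with $|y(T)-X(T,z)|\le r$ and $|y(0)-z|\ge1/8$. So $\Lambda^-(X(T,z))\ge1/(8r)$. Since $X(T,\cdot)$ preserves measure, (5) gives
$$\frac14\log\frac1{8r}\le\int_{\mathbb T^d}\log\Lambda^-\le C(1+K).\qquad\square$$

Consider first an integrable periodic field
$$b(t,x)=u(t,\xi(t)\cdot x)\,v(t),$$
where $\xi(t)\perp v(t)$ are measurable unit vectors, and suppose that its total variation is integrable in time. Write $u=u_+-u_-$ by the Jordan decomposition, filling in the jumps. Take $M_\pm(t,x)=u_\pm(t,\xi\cdot x)\,\xi$ and $A_\pm=\pm v\xi^T$. This is a periodic system, and
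$$K\le C\int_0^T|Db(t,\cdot)|(\mathbb T^d)\,dt.$$
So the cost is controlled by Bressan's own. For $d=2$ and small $r$, Corollary 4.1 recovers the theorem of [9]. It also applies in every dimension, and to finite sums of such shears with their costs added. The exponentially mixing shears constructed in [9] show that neither Corollary 4.1 nor (5) holds with a sublinear function of $K$.

A second case needs only a one-sided bound on second derivatives.

**Corollary 4.2.** *Let $H(t,z)$ be Borel and $\mathbb Z^{2n}$-periodic in $z$. Suppose that $H(t,\cdot)+\frac12a(t)|\cdot|^2$ is finite and convex, where $a\ge0$ is Borel and integrable. Then* (5) *and Corollary 4.1 hold for the Hamiltonian inclusion of $H$, with $\int_0^Ta(t)\,dt$ in place of $K$.*

**Proof.** Put $f=H+\frac12a|\cdot|^2$. Take $M_1=\partial f$, $M_2(t,z)=a(t)z$, and $A_1=-A_2=J$. By periodicity, the nonnegative measure $\Delta f$ has mass $2na(t)$ on a period cell, and it dominates $|D^2f|$. Lemma 2.1(a) gives $\kappa(t)\le Ca(t)$. Since $\nabla H$ has mean zero, the elements of $M_1(t,0)$ also have norm at most $Ca(t)$. So the system is periodic and satisfies (A1)–(A3). □

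### 4.2. Extremals of control problems

Consider dynamics $\dot x=f(t,x,u)$ and a running cost $\ell(t,x,u)$, both continuous, with $u$ in a compact set $U$. No convexity is assumed. For $z=(x,\psi)$, put
$$h(t,z,u)=\psi\cdot f(t,x,u)-\ell(t,x,u),\qquad H(t,z)=\max_{u\in U}h(t,z,u).$$
Let $R\ge1$. Suppose that, on $B(0,R+1)$, the gradient $\nabla_zh$ is bounded by $L$ and is $L$-Lipschitz in $z$, uniformly in $t$ and $u$. An *extremal* is a solution of $\dot z=J\nabla_zh(t,z,u(t))$ for which $u(t)$ attains the maximum at almost every time.

On this ball, $H+\frac L2|\cdot|^2$ is convex, and $\nabla_zh+Lz$ is one of its subgradients whenever $u$ is maximizing. Extend this function and $\frac L2|\cdot|^2$ to Lipschitz convex functions on $\mathbb R^{2n}$. While they remain in the ball, extremals then solve a system (2) of cost at most $CL(R+1)T$. Theorem 2.3 gives
$$\|\log\Lambda\|_{L^p(\Omega_R)}\le C_{n,p,R}(1+LT)\qquad(1\le p<1+\alpha).$$
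If an extremal $\gamma$ from $z$ stays in $B(0,R)$ and $\Lambda(z)<\infty$, the stopping argument of Theorem 3.1 shows that every extremal $y$ on $[0,T]$ satisfies
$$\min\Big\{1,\ \max_{t\le T}|y(t)-\gamma(t)|\Big\}\le\Lambda(z)\,|y(0)-z|.$$

No assumption on the number or transversality of switchings is needed. The conclusion concerns almost every initial pair $(x,\psi)$. It gives no information on a prescribed null set, such as one singled out by endpoint conditions.
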